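\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\calC}{\mathcal C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\Large Exhaustive sufficient dimension reduction by recursive principal support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal support vector machines and their distributed versions need only the linearity condition to produce directions inside the central subspace. That these directions fill the central subspace, however, has had to be assumed. We show that the assumption can fail on an open set of regression coefficients, and we determine what the linearity condition does allow. To every regression we attach a subspace, its core. No estimator that is uniformly valid under the linearity condition can go beyond a nonzero core, and a recursive form of principal support vector machines estimates the whole core at the rate $(p/n)^{1/2}$. The main theorem concerns normal predictors and their bounded scale mixtures. It states that, for every measurable link, the core is the entire central subspace outside a null set of coefficients and intercepts. After a random perturbation of these, a $d$-index model with a binary or sliced response can therefore be estimated from $O(p)$ observations, in $d$ rounds of communication among any number of machines. The guarantee is uniform over all links that depend on their $d$ indices by a fixed margin.
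\end{abstract}

{\bf Key Words:} Coverage condition; Distributed estimation; Linearity condition; Multi-index model; Principal support vector machine

\section{Introduction}

Let $Y$ be a real response and $X$ a $p$-dimensional predictor. The column space of a matrix $\beta$ is a dimension reduction subspace if $Y$ and $X$ are independent given $\beta\trans X$. Sufficient dimension reduction (Li, 1991; Cook, 1998) seeks the smallest such space, the central subspace $\calS_{Y|X}$, whose dimension we denote by $d$. Much of the subject rests on the \emph{linearity condition}, which says that $E(X\mid\beta\trans X)$ is an affine function of $\beta\trans X$.

Sliced inverse regression (Li, 1991) needs nothing more, but it misses symmetric dependence and finds at most one direction when $Y$ is binary. The usual remedies add assumptions. Second moment methods require a constant conditional covariance (Cook and Weisberg, 1991; Li and Wang, 2007). Forward regression requires a smooth link (Xia, 2007). Fourier and smoothed gradient methods use the density of $X$ (Zhu and Zeng, 2006; Yuan et al., 2023). There is also a computational obstacle when $p$ is large. Even for normal predictors, there are links for which low degree polynomial methods need a sample size of the order of an arbitrarily high power of $p$ (Damian, Lee and Bruna, 2025).

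Principal support vector machines (Li, Artemiou and Li, 2011) are convex and stay within the linearity condition. Shin et al.\ (2017) varied the class weights in order to obtain several directions from a binary response, and Jin, Ying and Yu (2019) gave distributed algorithms for both methods. In this line of work the population directions are known to lie in $\calS_{Y|X}$. That they span it, a property called coverage or exhaustiveness, is taken for granted. If coverage fails, even a fully efficient distributed estimator converges to the wrong subspace.

This paper asks how much of the central subspace can be found under the linearity condition alone. We first show that varying the weights may find nothing beyond sliced inverse regression. We then identify the exact limit, a subspace that we call the core, and we attain it by feeding fitted directions back into the labels. The main result, Theorem \ref{th:main}, is that for normal predictors and their bounded scale mixtures the core equals $\calS_{Y|X}$ for \emph{every} link, at almost every value of the coefficients and intercepts. The link may be discontinuous or symmetric, and the response may be binary. Because the theorem covers all measurable links, a compactness argument turns it into a finite sample bound that is uniform in the link (Theorem \ref{th:uniform}).

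The idea of feeding directions back is not new. It underlies the iterative Hessian transformation of Cook and Li (2002). For normal predictors it appears in the staircase and leap theories of Abbe, Boix-Adser\`a and Misiakiewicz (2023), Troiani et al.\ (2024) and Damian, Lee and Bruna (2025), and in the algorithm of Diakonikolas et al.\ (2025). There the cost of learning depends on whether the link admits a chain of low order steps. The result closest to Theorem \ref{th:main} is due to Cornacchia, Mikulincer and Mossel (2025), who showed that a random shift of the predictor makes normal single-index models and sparse Boolean functions easy to learn. For several normal indices a shift does not always produce a chain of first order steps (Section \ref{sec:ex}). We prove that a generic affine perturbation always does.

\section{Principal weighted support vector machines revisited}

Write $\mu=EX$ and $\Sigma=\cov(X)$, which is assumed nonsingular. A \emph{soft label} is a function $w$ of $(X,Y)$ with values in $[0,1]$. For a weight $\pi\in[0,1]$ and a cost $\lambda>0$, consider
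\begin{equation}\label{eq:L}
L(\gamma,t)=\gamma\trans\Sigma\gamma+\lambda E\{(1-\pi)w(1-f)^++\pi(1-w)(1+f)^+\},\qquad f=\gamma\trans(X-\mu)-t .
\end{equation}
All minimizers have the same $\gamma$, which is called the normal vector. For $Y\in\{-1,1\}$ and $w=I(Y=1)$, this is the objective of Shin et al.\ (2017), whose target is the span of the normal vectors over a grid of weights. That target can be too small, and the failure need not come from symmetry.

\begin{proposition}\label{pr:fail}
Let $X$ be normal, and let $\phi$ be a nonzero smooth function on $\RR^d$ with compact support. Let $\mathcal K$ be a compact set of pairs $(B,c)$, where $B\in\RR^{p\times d}$ has rank $d$ and $c\in\RR^d$. Suppose that $Y\in\{-1,1\}$ and
\[
P(Y=1\mid X)=1/2+\epsilon\,\phi(B\trans X+c).
\]
If $\epsilon>0$ is small enough, then for all $(B,c)\in\mathcal K$, all $\pi\in(0,1)$ and all $\lambda>0$, the normal vector for $w=I(Y=1)$ is a multiple of $\Sigma^{-1}\cov(X,Y)$.
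\end{proposition}

Here the central subspace has dimension $d$, and $\mathcal K$ may have interior points. The whole two-parameter family of machines finds at most one direction.

\section{The limit of the linearity condition}

Call a subspace $\calU=\spn(\beta)$ \emph{saturated} if $E(X\mid Y,\beta\trans X)$ is an affine function of $\beta\trans X$ alone. If $\mu=0$ and $\Sigma=I_p$, this means that
\begin{equation}\label{eq:sat}
E(a\trans X\mid Y,P_{\calU}X)=0\quad\text{for all }a\perp\calU,
\end{equation}
where $P_\calU$ is the projection onto $\calU$.

\begin{proposition}\label{pr:core}
There is a smallest saturated subspace, the \emph{core} $\calC_{Y|X}$. If $\spn(B)$ is a dimension reduction subspace that satisfies the linearity condition, and $B$ has full column rank, then $\spn(B)$ is saturated and $\calC_{Y|X}=B\,\calC_{Y|B\trans X}$.
\end{proposition}

The next theorem is a converse. No sample can refute the hypothesis that a saturated subspace is a dimension reduction subspace satisfying the linearity condition. Fix $p$ and $K_0$. Let $\mathcal M(\calU)$ be the set of laws of $(X,Y)$ under which $\calU$ is a dimension reduction subspace, the linearity condition holds for $\calU$, and
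\begin{equation}\label{eq:mom}
E\exp(X\trans X/K_0)<2,\qquad \cov(X)-I_p/K_0\ \text{ is positive definite}.
\end{equation}

\begin{theorem}\label{th:limit}
Let $P$ satisfy \eqref{eq:mom}, let $X$ have a density under $P$, and let $\calU\ne\{0\}$ be saturated under $P$. Then for every $n$ and every statistic $\chi\in[0,1]$ of $n$ independent observations,
\[
E_P\chi\le\sup_{Q\in\mathcal M(\calU)}E_Q\chi .
\]
If $Y$ is categorical, the supremum may be restricted to laws $Q\ll P$.
\end{theorem}

Call a sequence of estimated vectors $\hat\psi_n$ \emph{uniformly valid} if, for every $\epsilon>0$,
\[
\sup_{\calU}\sup_{Q\in\mathcal M(\calU)}Q\{\dist(\hat\psi_n,\calU)>\epsilon\}\to0 .
\]
By Theorem \ref{th:limit}, every such sequence approaches $\calC_{Y|X}$ under $P$, provided that the core is nonzero. To see further one must assume more than linearity. The proof hides the response in the fine structure of the predictor, an idea that Shah and Peters (2020) used for conditional independence testing.

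\section{Recursive estimation}

From now on, lengths, projections and singular values in $\RR^p$ refer to the inner product $a\trans\Sigma b$. We use the balanced weight $\pi=Ew$ in \eqref{eq:L} and rescale the normal vector by setting
\[
\psi_\lambda(w)=2\gamma/\lambda\quad(\lambda>0),\qquad \psi_0(w)=\Sigma^{-1}\cov(X,w).
\]
The second expression is the limit of the first as $\lambda\to0$ (Lemma \ref{le:svm}).

Fix dividing points $q_1<\dots<q_{R-1}<q_R=\infty$. Let $\tilde Y$ record the slice that contains $Y$, and put $\calC=\calC_{\tilde Y|X}$. A categorical response loses nothing by slicing. At stage $j=1,\dots,T$ we cut the labels softly along a random direction in the span found so far:
\begin{equation}\label{eq:rec}
b_j=\sum_{i<j}\sum_{\ell=1}^R\xi_{j,i,\ell}\psi_{i,\ell},\quad
w_{j,\ell}=I(Y\le q_\ell)\,\Phi\{b_j\trans(X-\mu)+\omega_j\},\quad
\psi_{j,\ell}=\psi_\lambda(w_{j,\ell}).
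\end{equation}
Here $\Phi$ is the standard normal distribution function. The \emph{multipliers} $\xi_{j,i,\ell}$ and $\omega_j$ are uniform on $[-1,1]$, independently of each other and of everything else. Let $\Psi_\lambda$ be the $p\times RT$ matrix with columns $\psi_{j,\ell}$, so that the candidate matrix is $\Psi_\lambda\Psi_\lambda\trans$.

\begin{theorem}\label{th:pop}
Suppose that $X$ is sub-Gaussian (Assumption 1 in the Appendix).
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$, $\spn(\Psi_\lambda)\subseteq\calC\subseteq\calC_{Y|X}$.
\item[(b)] If $T\ge\dim\calC$, then for almost all multipliers there is $\lambda_0>0$ such that $\spn(\Psi_\lambda)=\calC$ for $0\le\lambda\le\lambda_0$.
\item[(c)] There is a finite set of real numbers such that $\calC=\calC_{Y|X}$ whenever the dividing points include it.
\end{enumerate}
\end{theorem}

The sample version $\widehat\Psi=(\hat\psi_{j,\ell})$ replaces $E$, $\mu$ and $\Sigma$ by the sample average $E_n$, the sample mean $\hat\mu$ and the sample covariance $\hat\Sigma$. All stages use the same data. If $\hat\Sigma$ is singular, the output is arbitrary. Let $d_0=\dim\calC$. The estimator $\widehat\calV$ is the image under $\widehat\Psi$ of the span of the $d_0$ leading eigenvectors of $\widehat\Psi\trans\hat\Sigma\widehat\Psi$. When $d_0\ge1$, write $s$ for the $d_0$th singular value of $\Psi_0$.

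\begin{theorem}\label{th:sample}
Suppose that Assumption 1 holds with constant $K$. Let $n\ge p$ and fix the multipliers.
\begin{enumerate}
\item[(a)] There is $C$, depending only on $(K,R,T,\lambda)$, such that
\[
E\min\{1,\max_{j,\ell}\dist(\hat\psi_{j,\ell},\calC)\}\le C(p/n)^{1/2}.
\]
\item[(b)] There are $c_0,C>0$, depending only on $(K,R,T)$, such that if $s>0$ and $\lambda\le c_0s^2$, then
\[
E\|P_{\widehat\calV}-P_\calC\|\le Cs^{-1}(p/n)^{1/2}.
\]
\end{enumerate}
\end{theorem}

Part (a) shows that the procedure is uniformly valid. Together with Theorem \ref{th:pop}, part (b) shows that it reaches the limit in Theorem \ref{th:limit}. The proof also shows that the trailing eigenvalues of $\widehat\Psi\trans\hat\Sigma\widehat\Psi$ are $O_P(p/n)$, so that $d_0$ can be found by thresholding.

\section{Exhaustiveness for every link}

It remains to compare the core with the central subspace. Consider the model
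\begin{equation}\label{eq:model}
P(Y\le y\mid X)=g_y(B\trans X+c),\qquad B\in\RR^{p\times d}\text{ of rank }d,\quad c\in\RR^d ,
\end{equation}
in which the \emph{link} $(g_y)$ is any conditional distribution function. A family of functions is \emph{reducible} if there is $a\ne0$ such that every member $g$ satisfies $\partial_ag=0$ in the sense of distributions. Otherwise it is \emph{irreducible}. When $X$ has a positive density, an irreducible link just means that $\calS_{Y|X}=\spn(B)$.

\begin{theorem}\label{th:main}
Let $X$ be normal or a bounded scale mixture of normals, and let the link be irreducible (Assumptions 2 and 3 in the Appendix). Then
\[
\calC_{Y|X}=\calS_{Y|X}
\]
for all $(B,c)$ outside a relatively closed set of Lebesgue measure zero. More precisely, define the \emph{position}
\[
\theta=\bigl(B\trans\mu+c,\ (B\trans\Sigma B)^{1/2}\bigr).
\]
Equality holds whenever $\theta$ avoids the zero set of a nonzero real analytic function, which depends only on the link and on the law of the scale.
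\end{theorem}

The difficulty is that a saturated subspace may move with $\theta$, so it is not enough to exclude subspaces one at a time. Suppose that the core is a proper subspace at every position. If it is typically a hyperplane, a count of dimensions gives a curve of positions along which one direction is always missed. Deconvolution then shows that the link is constant in that direction. If the core is smaller, we flatten the law of the indices onto hyperplanes and use induction on $d$. This step needs a geometric fact, Lemma \ref{le:section}: a measurable function whose hyperplane sections are almost all reducible is itself reducible.

\begin{remark}
For normal $X$, Theorem \ref{th:main} says that every link has generative leap exponent one, in the sense of Damian, Lee and Bruna (2025), at almost every position. Proposition \ref{pr:main} in the Appendix also applies to a single irreducible regression function of polynomial growth. It gives the same conclusion for the ordinary leap exponent.
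\end{remark}

\section{Extensions to distributed data}

Suppose that the observations are divided in any way among $k$ machines. For $\lambda=0$,
\[
\hat\psi_{j,\ell}=\hat\Sigma^{-1}\{E_n(\hat w_{j,\ell}X)-\hat\mu E_n\hat w_{j,\ell}\}
\]
is a function of sums over the machines. Each stage thus takes one round, in which a machine sends $R(p+1)$ numbers. The local first and second moments are sent once, in the first round, where $b_1=0$ and $\hat\mu$ is not yet needed. The output is identical to that for the pooled sample. There is no condition on $k$ or on the local sample sizes, and no bandwidth.

To obtain a bound that is uniform in the link, put $\bar g_\ell(z)=Eg_{q_\ell}(z+N)$ with $N\sim N(0,I_d)$, and define the \emph{margin}
\[
\kappa=\min_{|a|=1}\sum_{\ell<R}E\{\partial_a\bar g_\ell(N)\}^2 .
\]
It is positive exactly when the sliced link $(g_{q_\ell})$ is irreducible. A lower bound on $\kappa$ imposes no smoothness.

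\begin{theorem}\label{th:uniform}
Fix $d$, $R$, $\kappa_0>0$, $\delta>0$, the law of the scale in Assumption 2, and an absolutely continuous law for the position $\theta$. There are $C<\infty$ and $\lambda_0>0$ with the following property. Let $X$ satisfy Assumption 2, and let $(B,c)$ be drawn so that $\theta$ has the given law. Then for every link with margin at least $\kappa_0$, all $n\ge p\ge d$ and all $0\le\lambda\le\lambda_0$, the estimator with $T=d$ stages and $d$ eigenvectors satisfies
\[
P\{\|P_{\widehat\calV}-P_{\calS_{Y|X}}\|\le C(p/n)^{1/2}\}\ge1-\delta .
\]
The probability is over $(B,c)$, the multipliers and the sample.
\end{theorem}

The law of $\theta$ may be concentrated in an arbitrarily small neighborhood of any given position. The rate is that of linear regression with $p$ coefficients.

\section{Examples}\label{sec:ex}

In all three examples the predictor is normal.

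\emph{A binary model with two indices.} Model III of Jin, Ying and Yu (2019) is $Y=\operatorname{sign}[x_1/\{0.5+(x_2+1)^2\}+\varepsilon]$, with $X\sim N(0,I_p)$ and centered normal noise. By symmetry $E(XY)$ is a positive multiple of $e_1$. For $x_1>0$, $E(Y\mid X)$ decreases strictly in $|x_2+1|$, so $E(x_2Y\mid x_1)<0$. Hence $\spn(e_1)$ is not saturated, and two stages recover $\spn(e_1,e_2)$.

\emph{Parity.} Let $Y$ be the sign of the product of $d\ge3$ indices. At $\theta=(0,I_d)$ the first two conditional moments of $X$ given $Y$ carry no information, and the core is $\{0\}$. This is a standard hard case for efficient algorithms. After any fixed absolutely continuous perturbation of $\theta$, Theorem \ref{th:uniform} applies and $O(p)$ observations suffice.

\emph{An explicit exceptional set.} Let $P(Y=1\mid X)=\exp(-|B\trans X+c|^2/2)$. Write $\theta=(m,A)$ and $B\trans X+c=m+AZ$. Given $Y=1$, the vector $Z$ is normal with covariance $(I+A^2)^{-1}$ and mean $-(I+A^2)^{-1}Am$. A subspace of $\RR^d$ is therefore saturated exactly when it contains $m$ and is invariant under $A$. The exceptional set is
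\[
\{(m,A):\det(m,Am,\dots,A^{d-1}m)=0\}.
\]
For $d\ge2$ it contains all positions with $m=0$ and all positions with $A=I_d$. So neither component of the position can be held fixed in Theorem \ref{th:main}. With $\lambda=0$ the normal vectors of stage $j$ lie in the span of the above mean, $b_j$ and $(I+A^2)^{-1}b_j$. The procedure thus needs all $d$ stages.

Our results have three limitations. The constants in Theorem \ref{th:uniform} come from compactness and are not explicit. For the hinge loss, uniform validity is proved for every cost, but exhaustiveness only for small costs. Finally, Theorem \ref{th:main} does not cover heavy tailed predictors.

\section{Appendix}

\subsection{Algorithm Map}

\begin{enumerate}
\item Compute $\hat\mu$ and $\hat\Sigma$, and draw the multipliers.
\item For $j=1,\dots,T$, form $\hat b_j$ and the labels $\hat w_{j,\ell}$ as in \eqref{eq:rec}. Compute $\hat\psi_{j,\ell}$ with the weight $\hat\pi=E_n\hat w_{j,\ell}$.
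\item Multiply the leading eigenvectors of $\widehat\Psi\trans\hat\Sigma\widehat\Psi$ by $\widehat\Psi$ and return their span.
\end{enumerate}

\subsection{Regularity Conditions}

\noindent\textit{Assumption} 1. $E\exp[\{a\trans(X-\mu)\}^2/K^2]\le2$ whenever $a\trans\Sigma a=1$.

\medskip\noindent\textit{Assumption} 2. $X=\mu+\rho\,\Sigma^{1/2}N$, where $N\sim N(0,I_p)$. The scale $\rho$ is independent of $N$, takes values in a compact subset of $(0,\infty)$, and has $E\rho^2=1$.

\medskip\noindent\textit{Assumption} 3. Model \eqref{eq:model} holds with Borel functions $g_y$ that form an irreducible family.

\begin{remark}
Assumption 2 implies Assumption 1, and it implies the linearity condition for every subspace. The constant conditional covariance condition generally fails under it. Our definitions and estimators are affine equivariant, so in the proofs we take $\mu=0$ and $\Sigma=I_p$, except for Theorem \ref{th:limit}.
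\end{remark}

\subsection{Proofs of Theorems}

We use four lemmas, which are proved in Section \ref{sec:lem}.

\begin{lemma}\label{le:svm}
(a) If $\calU$ is saturated and $w$ is a function of $(Y,P_\calU X)$, then $\psi_0(w)\in\calU$, and the normal vector of \eqref{eq:L} lies in $\calU$ for all $\pi$ and $\lambda$.

(b) For every soft label, $|\psi_0(w)|\le1$ and $|\psi_\lambda(w)-\psi_0(w)|\le\lambda^{1/2}$. The same holds for the sample versions, in the norm given by $\hat\Sigma$.
\end{lemma}

For the next lemma, let $Z$ be a sub-Gaussian vector and $\mathcal Z$ a family of square integrable random variables. Say that $\calU$ is \emph{saturated for $\mathcal Z$} if $E(\zeta\,a\trans Z\mid P_\calU Z)=0$ for all $\zeta\in\mathcal Z$ and $a\perp\calU$. For $Z=X$ and $\mathcal Z=\{I(Y\le y):y\text{ rational}\}$, this is \eqref{eq:sat}. Define multilinear maps
\[
T_{\zeta,i}(v_1,\dots,v_i)=E\{\zeta\,(v_1\trans Z)\cdots(v_i\trans Z)\,Z\},\qquad i\ge0 .
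\]
A \emph{word} is a vector $T_{\zeta,0}$, or a vector obtained by applying one of these maps to words already formed.

\begin{lemma}\label{le:words}
The span of the words is the smallest subspace that is saturated for $\mathcal Z$.
\end{lemma}

\begin{lemma}\label{le:emp}
Let $\mathcal A$ consist of the intersections of a set $\{Y\le y\}$, where $y\le\infty$, with at most two half-spaces in $X$. Put $\tilde X=(1,X\trans)\trans$ and
\[
\Delta=\max\Bigl\{\|\hat\Sigma-I_p\|,\ \sup_{A\in\mathcal A}|(E_n-E)(\tilde XI_A)|\Bigr\}.
\]
Under Assumption 1, $E\Delta\le C_K(p/n)^{1/2}$ for $n\ge p$.
\end{lemma}

\begin{lemma}\label{le:section}
Let $d\ge2$ and let $\calG$ be a family of locally bounded Borel functions on $\RR^d$. Suppose that, for every unit vector $\nu$ and almost every $t$, the restrictions of its members to the hyperplane $\{x:\nu\trans x=t\}$ form a reducible family on that hyperplane. Then $\calG$ is reducible.
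\end{lemma}

\begin{proof}[Proof of Proposition \ref{pr:core}]
The whole space is saturated. Let $\calU$ and $\calU'$ be saturated. A vector orthogonal to $\calU\cap\calU'$ is a sum $a+a'$ with $a\perp\calU$ and $a'\perp\calU'$. Also, $P_{\calU\cap\calU'}X$ is a function of $P_\calU X$ and a function of $P_{\calU'}X$. By the tower property $\calU\cap\calU'$ is saturated. A saturated subspace of least dimension is therefore contained in all others.

For $\calS=\spn(B)$ we have $E(X\mid Y,P_\calS X)=E(X\mid P_\calS X)=P_\calS X$, so $\calS$ is saturated. If $\calU\subseteq\calS$, the tower property gives \eqref{eq:sat} for every $a\perp\calS$. Only vectors $a\in\calS$ remain to be checked, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:fail}]
By Lemma \ref{le:svm}(a) we may replace $X$ by the standardized index vector $Z\sim N(0,I_d)$. Then $P(Y=1\mid Z)=g=1/2+\epsilon\phi_1(Z)$. Uniformly over $\mathcal K$, the function $\phi_1$ is bounded and vanishes outside a ball $\{|z|\le r_0\}$.

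Suppose that the normal vector $\gamma$ is nonzero, and put $e=\gamma/|\gamma|$. Write $A_+=\{f<1\}=\{e\trans Z<s_+\}$ and $A_-=\{f>-1\}=\{e\trans Z>s_-\}$. The objective is differentiable at the minimizer, so
\begin{align}
(1-\pi)E(gI_{A_+})&=\pi E\{(1-g)I_{A_-}\},\notag\\
2\gamma/\lambda&=(1-\pi)E(gZI_{A_+})-\pi E\{(1-g)ZI_{A_-}\}.\label{eq:stat}
\end{align}
Let $m_+=E(e\trans Z\mid Y=1,A_+)$ and $m_-=E(e\trans Z\mid Y=-1,A_-)$. The two equations give $m_+>m_-$.

Let $\varphi=\Phi'$. With $g$ replaced by $1/2$, these means would be $-\varphi(s_+)/\Phi(s_+)<0$ and $\varphi(s_-)/\Phi(-s_-)>0$. The actual means differ from these values by at most $C\epsilon$. Indeed, there is no difference if the half-space misses the ball, and otherwise its probability is at least $\Phi(-r_0)$. Hence
\[
\varphi(s_+)/\Phi(s_+)+\varphi(s_-)/\Phi(-s_-)\le2C\epsilon .
\]
Since $\varphi/\Phi$ is positive and decreasing, small $\epsilon$ forces $s_+>r_0$ and $s_-<-r_0$. Then \eqref{eq:stat} reads
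\[
2\gamma/\lambda=\epsilon E(\phi_1Z)-\tfrac12\{(1-\pi)\varphi(s_+)+\pi\varphi(s_-)\}e .
\]
Thus $\cov(Z,Y)=2\epsilon E(\phi_1Z)$ is a positive multiple of $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Let $\beta$ be a basis of $\calU$ and put $U=\beta\trans X$. Since $U$ has a density, its range can be cut into $J$ cells of probability $1/J$. Let $F(u,\cdot)$ be the conditional quantile function of $Y$ given $U=u$. Draw independent uniform variables $\eta_1,\dots,\eta_J$ on $(0,1)$, and set $\tau(u)=F(u,\eta_i)$ for $u$ in cell $i$. Define a random law $Q_\tau$ in three steps: draw $U$ as under $P$, set $Y=\tau(U)$, and draw $X$ from its conditional law under $P$ given $(U,Y)$.

The average of $Q_\tau$ over $\tau$ is $P$. For bounded $h$, the variance of $E_{Q_\tau}h$ is at most $\|h\|_\infty^2/J$. By truncation, $E_{Q_\tau}h\to E_Ph$ in probability as $J\to\infty$ for every $P$-integrable $h$. Hence $Q_\tau$ satisfies \eqref{eq:mom} with probability tending to one.

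Under $Q_\tau$ the response is a function of $U$, so $\calU$ is a dimension reduction subspace. Moreover, $E_{Q_\tau}(X\mid U=u)=E_P\{X\mid U=u,Y=\tau(u)\}$. By saturation and Fubini's theorem, for almost every $\tau$ this equals an affine function of $u$ almost everywhere. Thus $Q_\tau\in\mathcal M(\calU)$ with probability tending to one. If $Y$ is categorical, then almost surely $dQ_\tau/dP=I\{y=\tau(u)\}/P(Y=y\mid U=u)$.

Now draw $\tau$, and then $n$ observations from $Q_\tau$. The values $U_1,\dots,U_n$ fall in distinct cells with probability at least $1-n^2/J$. Given such values, the sample has the same conditional law as under $P$. Therefore
\[
E_P\chi\le\sup_{Q\in\mathcal M(\calU)}E_Q\chi+\Pr\{Q_\tau\notin\mathcal M(\calU)\}+n^2/J .
\]
Let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pop}]
(a) A subspace saturated for $Y$ is saturated for $\tilde Y$, so $\calC\subseteq\calC_{Y|X}$. If the earlier normal vectors lie in $\calC$, then $w_{j,\ell}$ is a function of $(\tilde Y,P_\calC X)$. Lemma \ref{le:svm}(a), applied to $\tilde Y$, gives $\psi_{j,\ell}\in\calC$.

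(b) First let $\lambda=0$, and let $\calU$ be the span of the normal vectors found before stage $j$. If $\calU\ne\calC$, then $\calU$ is not saturated for $\tilde Y$. So there are $a\perp\calU$ and $\ell$ such that $V=a\trans X\,I(Y\le q_\ell)$ has $E(V\mid P_\calU X)\not\equiv0$. Put
\[
H(b,\omega)=E\{V\Phi(b\trans X+\omega)\},\qquad(b,\omega)\in\calU\times\RR .
\]
This function is real analytic, by Assumption 1 and the bound $|\Phi(x+\mathrm iy)|\le1+|y|e^{y^2/2}$. It is not identically zero. Otherwise, differentiating in $\omega$ and taking the Fourier transform in $\omega$ would give $E\{V\exp(\mathrm ib\trans X)\}=0$ for all $b\in\calU$.

Given the earlier stages, $(b_j,\omega_j)$ has a density on $\calU\times\RR$. Hence $a\trans\psi_{j,\ell}=H(b_j,\omega_j)\ne0$ almost surely. The dimension therefore increases at each stage until $\calC$ is reached.

For $\lambda>0$, note that $|\psi_0(w)-\psi_0(w')|\le\|w-w'\|_{L^2}$ and that $\Phi$ is $1$-Lipschitz. Lemma \ref{le:svm}(b) and induction on $j$ give $\|\Psi_\lambda-\Psi_0\|\le C\lambda^{1/2}$. For small $\lambda$ the rank of $\Psi_\lambda$ is thus at least $\dim\calC$, and (a) completes the argument.

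(c) By Lemma \ref{le:words}, $\calC_{Y|X}$ is spanned by finitely many words. They involve finitely many indicators $I(Y\le y)$. If these values of $y$ are dividing points, the same words lie in $\calC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sample}]
Write $P^\perp=I_p-P_\calC$, and work on the event $\Delta\le1/2$. Note that $|\hat\mu|\le\Delta$. Fix $(j,\ell)$ and drop these subscripts. In the estimates below, $E$ integrates a new observation with all fitted quantities held fixed. By Lemma \ref{le:svm}(b), $|\hat\psi|$ and $|\hat b|$ are bounded by a constant.

The label $\hat w$ is a mixture of indicators of sets $\{Y\le q_\ell\}\cap\{\hat b\trans X\ge u\}$. Hence the sample version of $\psi_0$ satisfies
\begin{equation}\label{eq:lin}
|\hat\psi_0(\hat w)-E(\hat wX)|\le C\Delta .
\end{equation}
Let $w'$ be $\hat w$ with $\hat b\trans X$ replaced by $\hat b\trans P_\calC X$. It is a function of $(\tilde Y,P_\calC X)$, and $\|\hat w-w'\|_{L^2}\le|P^\perp\hat b|$. We claim that
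\begin{equation}\label{eq:step}
|P^\perp\hat\psi|\le C(\Delta+|P^\perp\hat b|).
\end{equation}
For $\lambda=0$ this follows from \eqref{eq:lin}, because $E(w'X)\in\calC$.

For $\lambda>0$, absorb $\hat\mu$ into the intercept and let $(\hat\gamma,\hat t)$ be a minimizer. Put $v=P^\perp\hat\gamma$, $f'=\hat\gamma\trans P_\calC X-\hat t$ and
\[
h(w)=-(1-\hat\pi)wI(f'<1)+\hat\pi(1-w)I(f'>-1).
\]
Compare the objective at $(\hat\gamma,\hat t)$ with its value at $(P_\calC\hat\gamma,\hat t)$. Since $h(\hat w)$ is a subgradient of the loss at $f'$,
\[
v\trans\hat\Sigma v+2v\trans(\hat\Sigma-I_p)P_\calC\hat\gamma+\lambda E_n\{v\trans Xh(\hat w)\}\le0 .
\]
The function $h(\hat w)$ is a signed mixture of indicators from $\mathcal A$, of total mass at most $2$. Saturation gives $E\{v\trans Xh(w')\}=0$, and $|h(\hat w)-h(w')|\le|\hat w-w'|$. It follows that
\[
|v|/2\le2\Delta|\hat\gamma|+\lambda(2\Delta+|P^\perp\hat b|).
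\]
As $\hat\psi=2\hat\gamma/\lambda$, this is \eqref{eq:step}, with a constant that stays bounded for $\lambda\le1$. Induction on $j$ gives $\|P^\perp\widehat\Psi\|\le C\Delta$. Part (a) now follows from Lemma \ref{le:emp}, since $1\le2\Delta$ outside our event.

For (b), we have $s\le(RT)^{1/2}$, so we may assume $\lambda\le1$. Let $b$ and $w$ be the population quantities for $\lambda=0$. Then $\|\hat w-w\|_{L^2}\le|\hat b-b|+C\Delta$. Lemma \ref{le:svm}(b), \eqref{eq:lin} and induction on $j$ give
\[
\|\widehat\Psi-\Psi_0\|\le C(\lambda^{1/2}+\Delta).
\]
Suppose that $\lambda\le c_0s^2$ and $\Delta\le c_0s$, with $c_0$ small. The $d_0$th singular value of $\widehat\Psi$ is then at least $s/2$. A unit vector $x$ in the leading eigenspace of $\widehat\Psi\trans\hat\Sigma\widehat\Psi$ therefore has $|\widehat\Psi x|\ge s/4$, while $|P^\perp\widehat\Psi x|\le C\Delta$. Thus $\|P_{\widehat\calV}-P_\calC\|\le C\Delta/s$. This bound is trivial when $\Delta>c_0s$. Take expectations.
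\end{proof}

We turn to the main theorem. Let $Z=\rho N$, with $N\sim N(0,I_d)$ and $\rho$ as in Assumption 2. Let $\calG$ be a countable family of Borel functions on $\RR^d$, each bounded in absolute value by a polynomial. Let $\Theta_d$ be the convex set of pairs $\theta=(m,A)$ with $m\in\RR^d$ and $A$ symmetric positive definite. Denote by $\calC(\theta)$ the smallest subspace saturated for $\{g(m+AZ):g\in\calG\}$.

Each word is a polynomial in finitely many moments $E\{g(m+AZ)Z^\alpha\}$, where $\alpha$ is a multi-index. With $z=A^{-1}(x-m)$, such a moment equals
\[
(\det A)^{-1}\int g(x)\,z^\alpha\,E\bigl\{(2\pi\rho^2)^{-d/2}e^{-z\trans z/(2\rho^2)}\bigr\}\,dx .
\]
In a complex neighborhood of any point of $\Theta_d$, the integrand is holomorphic in $\theta$ and is dominated by $Ce^{-|x|^2/C}$. So the words are real analytic functions of $\theta$.

\begin{proposition}\label{pr:main}
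If $\calC(\theta)\ne\RR^d$ for every $\theta\in\Theta_d$, then $\calG$ is reducible.
\end{proposition}

\begin{proof}
Let $r=\max_\theta\dim\calC(\theta)$, so that $r<d$. We use induction on $d$. The first case below needs no induction hypothesis and covers $d=1$.

\emph{Case 1: $r=d-1$.} On some open set of positions, $d-1$ fixed words are independent and so span $\calC(\theta)$. There we can choose a smooth unit normal $e=e(\theta)$ to $\calC(\theta)$. Put $\sigma=|Ae|$, $a=Ae/\sigma$ and $\Pi=I_d-aa\trans$. The smooth map
\[
\theta\mapsto(a,\ \sigma,\ \Pi m,\ \Pi A^2\Pi)
\]
takes values in a manifold of dimension
\[
(d-1)+1+(d-1)+d(d-1)/2=\dim\Theta_d-1 .
\]
Apply the constant rank theorem at a point where its rank is largest. This gives a continuous path $\theta_t$, $0\le t\le1$, with $\theta_0\ne\theta_1$, along which the map is constant.

Along the path let $U=\Pi(m+AZ)$ and $W=e\trans Z$. The kernel of $\Pi A$ is $\spn(e)$, so $U$ is a one-to-one affine function of $P_{\calC(\theta_t)}Z$. Consequently
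\[
m+AZ=U+\{l_t(U)+\sigma W\}a,
\]
where $l_t$ is an affine function on $a^\perp$ that depends continuously on $t$. Given $\rho$, the variables $U$ and $W$ are independent, with laws $N(\Pi m,\rho^2\Pi A^2\Pi)$ and $N(0,\rho^2)$. So the law of $(U,W)$ does not depend on $t$. The law of $m+AZ$ determines $\theta$, and hence $l_0\ne l_1$.

Let $k_u$ be the conditional density of $W$ given $U=u$. For $g\in\calG$ put $g_u(x)=g(u+xa)$ and
\[
F_u(x)=\int g_u(x+\sigma w)\,w\,k_u(w)\,dw .
\]
Saturation of $\calC(\theta_t)$ says that $F_u\{l_t(u)\}=0$ for almost every $u$. For almost every $u$ this holds for all rational $t$, and then for all $t$ by continuity. Also $l_0(u)\ne l_1(u)$ for almost every $u$. For such $u$, the function $F_u$ vanishes on an interval.

Let $\varphi_\rho$ be the $N(0,\rho^2)$ density, and put $\tilde k_u=E(\rho^2\varphi_\rho\mid U=u)$. Then $wk_u(w)=-\tilde k_u'(w)$, so
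\[
F_u(x)=\sigma\frac{d}{dx}\int g_u(x+\sigma w)\,\tilde k_u(w)\,dw .
\]
The last integral is an entire function of $x$, and it is therefore constant. The kernel $\tilde k_u$ is a Schwartz function with a positive Fourier transform, so convolution with it is injective on tempered distributions. Hence $g_u$ is constant almost everywhere. This holds for almost every $u$, which gives $\partial_ag=0$. The direction $a$ is the same for every $g\in\calG$.

\emph{Case 2: $r\le d-2$.} Fix a unit vector $\nu$. Rotating $\calG$ does not change $r$, so we may take $\nu$ to be the last coordinate vector. Write $Z=(Z',Z_d)$. Fix $(m',A')\in\Theta_{d-1}$, and consider the positions
\[
m=(m',t),\qquad A=\operatorname{diag}(A',\epsilon).
\]
As $\epsilon\to0$, continuity of translation and dominated convergence give
\[
E\{g(m'+A'Z',\,t+\epsilon Z_d)Z^\alpha\}\to E\{g(m'+A'Z',\,t)Z^\alpha\}\quad\text{in }L^1_{\rm loc}(dt).
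\]
For $\epsilon>0$, the Gram determinant of any $r+1$ words is zero. It is a polynomial in these moments, so at $\epsilon=0$ it is zero for almost every $t$.

At $\epsilon=0$, the symmetry $Z_d\mapsto-Z_d$ shows inductively that every word has last coordinate zero. Its other coordinates form the corresponding word of the restricted family $\calG_t=\{g(\cdot,t):g\in\calG\}$ at the position $(m',A')$. There are countably many words and countably many rational positions. Hence, for almost every $t$, the words of $\calG_t$ span at most $r$ dimensions at every rational position. By continuity the same holds throughout $\Theta_{d-1}$.

The vector $Z'$ is a scale mixture with the same $\rho$, and $r<d-1$. By the induction hypothesis, $\calG_t$ is reducible for almost every $t$. Since $\nu$ was arbitrary, Lemma \ref{le:section} shows that $\calG$ is reducible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
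Take $\calG=\{g_y:y\text{ rational}\}$, which is irreducible by right continuity in $y$. With $\theta=(m,A)$ and $Z=A^{-1}B\trans(X-\mu)$, we have $B\trans X+c=m+AZ$. By Proposition \ref{pr:core}, $\calC_{Y|X}=BA^{-1}\calC(\theta)$.

By Proposition \ref{pr:main} and Lemma \ref{le:words}, some $d$ words are independent at some position. Their determinant is a nonzero real analytic function on $\Theta_d$. Outside its zero set, $\calC_{Y|X}=\spn(B)=\calS_{Y|X}$. Finally, the map $(B,c)\mapsto\theta$ is analytic and sends each connected component of its domain onto $\Theta_d$. The preimage of the zero set is therefore relatively closed and null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniform}]
Regard a sliced link as a vector $g=(g_{q_1},\dots,g_{q_{R-1}})$ of elements of $L^\infty(\RR^d)$, with $0\le g_{q_1}\le\dots\le g_{q_{R-1}}\le1$. These vectors form a sequentially compact set in the weak-$*$ topology. Under weak-$*$ convergence the gradients $\nabla\bar g_\ell$ converge pointwise and boundedly, so the margin is continuous. The set $\mathcal L$ of sliced links with margin at least $\kappa_0$ is therefore sequentially compact as well.

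Let $s(g)$ be the $d$th singular value of $\Psi_0$. It also depends on $\theta$ and the multipliers. It does not depend on $p$, because in the coordinates $Z$ the normal vectors are
\[
E\{g_{q_\ell}(m+AZ)\,\Phi(b_j\trans Z+\omega_j)\,Z\}.
\]
This is the integral of $g_{q_\ell}$ against a function that depends continuously, in $L^1$, on $b_j$. By induction on $j$, $s(g)$ is weak-$*$ continuous in $g$. Apply Theorem \ref{th:main} to $\tilde Y$, and then Theorem \ref{th:pop}(b). They show that $s(g)>0$ almost surely for each $g\in\mathcal L$.

We claim that there is $s_0>0$ with $P\{s(g)<s_0\}\le\delta/2$ for all $g\in\mathcal L$. Otherwise there are $g^{(i)}\to g$ in $\mathcal L$ and $s_i\to0$ such that $P\{s(g^{(i)})<s_i\}>\delta/2$. But $s(g^{(i)})\to s(g)>0$ almost surely, which is a contradiction.

On the event $s(g)\ge s_0$ we have $\calC=\calS_{Y|X}$. Take $\lambda_0=c_0s_0^2$, and apply Theorem \ref{th:sample}(b) conditionally on $(B,c)$ and the multipliers. Markov's inequality finishes the proof.
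\end{proof}

\subsection{Proofs of Lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma \ref{le:svm}]
(a) By \eqref{eq:sat}, $E(wX)\in\calU$. As in Li, Artemiou and Li (2011), Jensen's inequality given $(Y,P_\calU X)$ yields $L(\gamma,t)\ge L(P_\calU\gamma,t)+|\gamma-P_\calU\gamma|^2$.

(b) The first bound is the Cauchy--Schwarz inequality. Put $\gamma_0=\lambda\psi_0(w)/2$. Using $u^+=u+(-u)^+$ and $\pi=Ew$, we find that
\[
L(\gamma,t)=\text{constant}+|\gamma-\gamma_0|^2+\lambda E\{(1-\pi)w(f-1)^++\pi(1-w)(-f-1)^+\}.
\]
The last term is nonnegative. At $(\gamma_0,0)$ it is at most $\lambda|\gamma_0|^2/4$, because $(|f|-1)^+\le f^2/4$. So the normal vector satisfies $|\gamma-\gamma_0|^2\le\lambda|\gamma_0|^2/4$. Only the first two moments of $X$ were used, so the argument applies to the empirical law.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:words}]
For $a\perp\calU$, the signed measure $D\mapsto E\{\zeta\,a\trans Z\,I(P_\calU Z\in D)\}$ has exponential moments of all orders. It vanishes if and only if all its moments vanish. Thus $\calU$ is saturated if and only if every $T_{\zeta,i}$ maps $\calU^i$ into $\calU$. Any such subspace contains all words. By multilinearity, the span of the words is such a subspace.
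\end{proof}

\begin{proof}[Proof of Lemma \ref{le:emp}]
For $n\ge p$ we have $E\|E_n(XX\trans)-I_p\|\le C_K(p/n)^{1/2}$ (Vershynin, 2018, Theorem 4.7.1). Since $E|\hat\mu|^2=p/n$, the first term of $\Delta$ is controlled.

For the second term, symmetrize with random signs $\varepsilon_i$ and condition on the data. For a unit vector $a\in\RR^{p+1}$ put
\[
S_a=\sup_{A\in\mathcal A}|E_n(\varepsilon\,a\trans\tilde XI_A)|,\qquad v^2=\|E_n(\tilde X\tilde X\trans)\| .
\]
The class $\mathcal A$ has Vapnik--Chervonenkis dimension at most $Cp$. Its $L^2$ covering numbers at radius $\epsilon<1$ are thus at most $(C/\epsilon)^{Cp}$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4). Use the measure with masses proportional to $(a\trans\tilde X_i)^2$. Dudley's entropy bound then gives $E_\varepsilon S_a\le Cv(p/n)^{1/2}$.

By the bounded differences inequality, $S_a-E_\varepsilon S_a$ is sub-Gaussian with variance proxy $v^2/n$. A maximum over a $1/2$-net of the sphere, of size at most $5^{p+1}$, yields $E_\varepsilon\sup_aS_a\le Cv(p/n)^{1/2}$. Finally, $Ev\le C_K$.
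\end{proof}

\begin{proof}[Proof of Lemma \ref{le:section}]
The idea is to take $d$ points with independent gradients and pass a hyperplane through them. For measurable functions we do this with distributions on the space of $d$-tuples of points. The change of variables is the one behind the Blaschke--Petkantschin formula of integral geometry.

Let $\mathcal O\subset(\RR^d)^d$ be the open set of affinely independent tuples $x=(x_1,\dots,x_d)$. Let $\nu(x)$ be a smooth unit normal to the hyperplane through these points. Fix $g_1,\dots,g_d\in\calG$. Products of derivatives of $g_i(x_i)$ with distinct $i$ are tensor products, so they are well defined distributions.

\emph{Step 1.} We show that
\[
D'=\det\{\nabla g_1(x_1),\dots,\nabla g_{d-1}(x_{d-1}),\nu(x)\}=0\quad\text{on }\mathcal O .
\]
Near a given tuple, rotate the axes so that its hyperplane is a graph over the first $d-1$ coordinates. Writing $x_i=(x_i',\,h_0+h\trans x_i')$ gives smooth local coordinates $(h_0,h,x_1',\dots,x_d')$ on $\mathcal O$. Put $\tilde g_i=g_i(x_i',\,h_0+h\trans x_i')$.

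For smooth $g_i$ we have $\nabla_{x_i'}\tilde g_i=(I_{d-1},h)\nabla g_i$, and the kernel of the matrix $(I_{d-1},h)$ is spanned by $\nu$. Hence
\begin{equation}\label{eq:det}
D'=\vartheta\cdot\det(\nabla_{x_1'},\dots,\nabla_{x_{d-1}'})\prod_{i<d}\tilde g_i ,
\end{equation}
where $\vartheta$ is smooth and does not depend on the $g_i$. As distributions, both sides are continuous under locally bounded almost everywhere convergence of the $g_i$. By mollification, \eqref{eq:det} holds for members of $\calG$.

By hypothesis, for every $h$ and almost every $h_0$ there is a nonzero $a\in\RR^{d-1}$ such that $\partial_a\tilde g_i=0$ for all $i$. Expand the determinant in \eqref{eq:det} in a basis containing $a$. Every term has a factor $\partial_a\tilde g_i$, so the expression vanishes as a distribution in $(x_1',\dots,x_d')$. No derivative is taken in $(h_0,h)$, and Fubini's theorem gives $D'=0$.

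\emph{Step 2.} We show that
\[
D=\det\{\nabla g_1(x_1),\dots,\nabla g_d(x_d)\}=0\quad\text{on }\mathcal O .
\]
By Cramer's rule, $D=\sum_j\{\nu\trans\nabla g_j(x_j)\}D_j'$, where $D_j'$ is the determinant with its $j$th column replaced by $\nu$. Each summand is a combination of tensor products with smooth coefficients, and $D_j'$ does not involve $g_j$. In the $j$th summand, replace $g_j$ by a mollification. The result is a smooth multiple of $D_j'$, which is zero by Step 1 after relabeling the points. Letting the mollification converge to $g_j$ shows that the summand is zero.

\emph{Step 3.} Suppose that $\calG$ is irreducible. For $x\in\RR^d$ and $\epsilon>0$, consider the span of the vectors $\int g\nabla\phi$, where $g\in\calG$ and $\phi$ is a test function supported within distance $\epsilon$ of $x$. These spans decrease with $\epsilon$, so they equal a fixed subspace $\mathcal E(x)$ for small $\epsilon$. If $a\perp\mathcal E(x)$, then $\partial_ag=0$ near $x$ for every $g\in\calG$.

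We choose affinely independent points $x_1,\dots,x_d$ and linearly independent vectors $v_i\in\mathcal E(x_i)$, one pair at a time. Suppose that $j<d$ pairs have been chosen. Let $\mathcal F$ be the affine hull of the points, which is empty if $j=0$, and take $a\ne0$ orthogonal to $v_1,\dots,v_j$.

If $a\perp\mathcal E(x)$ for all $x\notin\mathcal F$, then $\partial_ag=0$ outside $\mathcal F$ for every $g\in\calG$. Since $\dim\mathcal F\le d-2$, the set $\mathcal F+\RR a$ is closed and null, and its complement is a union of lines parallel to $a$. So every $g$ is almost everywhere constant on almost every such line, contrary to irreducibility. Hence there are $x_{j+1}\notin\mathcal F$ and $v_{j+1}\in\mathcal E(x_{j+1})$ with $a\trans v_{j+1}\ne0$, as required.

Finally, take balls around $x_1,\dots,x_d$ whose product lies in $\mathcal O$. By multilinearity of the determinant, there are $g_i\in\calG$ and test functions $\phi_i$ supported in these balls such that
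\[
\det\Bigl(\int g_1\nabla\phi_1,\dots,\int g_d\nabla\phi_d\Bigr)\ne0 .
\]
Up to sign, this is the value of $D$ at the test function $\phi_1(x_1)\cdots\phi_d(x_d)$, which contradicts Step 2.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Abbe, E., Boix-Adser\`a, E. and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{Conference on Learning Theory}.

Cook, R. D. (1998). \emph{Regression Graphics}. Wiley.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. \emph{Ann. Statist.} 30, 455--474.

Cook, R. D. and Weisberg, S. (1991). Comment on ``Sliced inverse regression for dimension reduction''. \emph{J. Amer. Statist. Assoc.} 86, 328--332.

Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. \emph{Conference on Learning Theory}.

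Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv preprint.

Jin, J., Ying, C. and Yu, Z. (2019). Distributed estimation of principal support vector machines for sufficient dimension reduction. arXiv:1911.12732.

Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. \emph{Ann. Statist.} 39, 3182--3210.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 102, 997--1008.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

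Shin, S. J., Wu, Y., Zhang, H. H. and Liu, Y. (2017). Principal weighted support vector machines for sufficient dimension reduction in binary classification. \emph{Biometrika} 104, 67--81.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborov\'a, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. \emph{Ann. Statist.} 35, 2654--2690.

Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \emph{J. Amer. Statist. Assoc.} 101, 1638--1651.

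\endgroup
\end{document}
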